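# A Short Convergence Proof for Learning with Local Search MCMC Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Local search heuristics can be turned into Metropolis-Hastings samplers and used to train models with combinatorial outputs. Vivier-Ardisson, Blondel and Parmentier proved that the resulting stochastic gradient method converges almost surely to the empirical risk minimizer, although its gradient estimates are biased and its iterates are never projected. Their proof imports a stochastic approximation theorem of Younes and a spectral bound of Ingrassia. We give a short proof that uses neither. Its starting point is that chain lengths are integers, so the hypotheses force them either to diverge or to become constant. This removes any need for a quantitative estimate of how the chain varies with the parameter. The argument works under weaker hypotheses, and covers arbitrary fixed proposals and neighborhood mixtures. We also shorten the proof that one Metropolis-Hastings step gives an unbiased gradient of a Fenchel-Young loss.

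## 1 Introduction

A combinatorial optimization layer maps a vector $\theta\in\mathbb R^d$ to a maximizer of $\langle\theta,y\rangle+\varphi(y)$ over a finite set $\mathcal Y\subset\mathbb R^d$. To train such layers without an exact solver, Vivier-Ardisson et al. (2025) replace the maximizer by the mean of a Gibbs distribution at temperature $t>0$:

$$
\widehat y_t(\theta):=\mathbb E_{\pi_\theta}[Y],\qquad \pi_\theta(y)\propto\exp\big([\langle\theta,y\rangle+\varphi(y)]/t\big).
$$

They estimate this mean by Markov chain Monte Carlo (MCMC), with local search moves as proposals. Their main convergence theorem (their Proposition 5) states that stochastic gradient descent with these estimates converges almost surely.

Two difficulties interact in this theorem. The chain lengths $K_n$ need not diverge, so the bias need not vanish and must cancel across iterations. In addition, the parameter is unconstrained, and mixing can slow down exponentially as it grows. The usual treatment quantifies both the mixing and its sensitivity to the parameter.

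We show that the two difficulties never occur on the same trajectory. If $K_n\to\infty$, the bias vanishes. Otherwise $K_n$ is eventually constant, and the hypotheses then bound the parameter. This gives the following results.

- We prove the convergence theorem from three elementary lemmas. The only limit theorem from probability that we use is the convergence of $L^2$-bounded martingales.
- The same proof weakens each of the four original hypotheses (Table 1).
- We give a brief derivation of the one-step Fenchel-Young loss (their Proposition 3).

Statements are in Sections 3 and 4, and proofs are in Appendix A.

**Table 1.** The two proofs compared. Here $R:=\max_{y\in\mathcal Y}\|y\|$ and $D:=\operatorname{diam}\mathcal Y\le 2R$.

| | Vivier-Ardisson et al. (2025) | This paper |
|---|---|---|
| Imported results | Younes (1998, Thm. 4.1); Ingrassia (1994, Thm. 4.1) | Martingale convergence |
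| Step sizes | $an^{-b}$, with $\frac12<b\le1$ | Nonincreasing, $\sum\gamma_n=\infty$, $\sum\gamma_n^2<\infty$ |
| Exponent in the chain length | $8R$ | Any $\kappa>D$ |
| Increase of $K_n^{-1/2}$ | At most $a''n^{-c}$ | At most $o(1)$ |
| Proposal | Lazy and uniform | Any fixed proposal or mixture |

## 2 Background and related work

### 2.1 Problem setup

**Empirical risk.** Let $\bar Y_N$ be the mean of observations $y_1,\dots,y_N\in\mathcal Y$. As in the original theorem, $\mathcal C:=\operatorname{conv}(\mathcal Y)$ has full dimension $d\geq 1$ and $\bar Y_N\in\operatorname{int}(\mathcal C)$. Up to an additive constant, the empirical Fenchel-Young risk is

$$
L(\theta):=t\log\sum_{y\in\mathcal Y}\exp\big([\langle\theta,y\rangle+\varphi(y)]/t\big)-\langle\theta,\bar Y_N\rangle .
$$

Differentiation gives $\nabla L(\theta)=\widehat y_t(\theta)-\bar Y_N$ and $\nabla^2L(\theta)=\operatorname{cov}_{\pi_\theta}[Y]/t$. Hence $\nabla L$ is bounded and Lipschitz. The Hessian is positive definite, since $\mathcal Y$ lies in no hyperplane. If $\mathcal C$ contains the ball of radius $r>0$ around $\bar Y_N$, then $L(\theta)\ge r\|\theta\|+\min\varphi$. Thus $L$ has a unique minimizer $\theta^\star$.

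**Sampler.** The neighborhoods $\mathcal N(y)$ form a connected undirected graph on $\mathcal Y$ without loops. The proposal $q(y,\cdot)$ has support $\mathcal N(y)$ or $\mathcal N(y)\cup\{y\}$. The Metropolis-Hastings kernel $P_\theta$ is defined by

$$
\pi_\theta(y)P_\theta(y,y')=\min\{\pi_\theta(y)q(y,y'),\ \pi_\theta(y')q(y',y)\}\qquad(y'\ne y),\tag{1}
$$

with the remaining mass placed on $y$. The right side is symmetric in $y$ and $y'$, so $P_\theta$ is reversible with respect to $\pi_\theta$.

**Learning algorithm.** Start from any $\theta_0\in\mathbb R^d$ and $X_0\in\mathcal Y$, and let $\mathcal F_n$ denote the history after $n$ updates. At each step, choose an $\mathcal F_n$-measurable integer $K_{n+1}\ge1$. Run $K_{n+1}$ transitions of $P_{\theta_n}$ from $y^{(n+1,0)}:=X_n$, and set

$$
\theta_{n+1}:=\theta_n+\gamma_{n+1}\Big[\bar Y_N-\frac1{K_{n+1}}\sum_{k=1}^{K_{n+1}}y^{(n+1,k)}\Big],\qquad X_{n+1}:=y^{(n+1,K_{n+1})}.\tag{2}
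$$

This indexing follows Algorithm 1 and the appendix of Vivier-Ardisson et al. (2025). Their Section 4.4 instead sets $y^{(n+1,1)}:=X_n$, so that the average includes the inherited state. We call this the *shifted indexing* and cover it as well.

### 2.2 Stochastic approximation with Markov noise

**Persistent chains.** Recursion (2) is known as stochastic maximum likelihood, or persistent contrastive divergence (Tieleman, 2008). Younes (1988) proved convergence for steps $\epsilon/n$ with $\epsilon$ small, and studied the effect of deteriorating mixing further in Younes (1998, 1999). The conditions on $K_n$ considered here come from Younes (1998). We know that paper's theorem through its use by Vivier-Ardisson et al. (2025), and have not consulted its proof.

Among later results, the closest are those of Atchadé et al. (2017). They treat fixed and increasing chain lengths in separate theorems, both on a bounded parameter set. Andrieu and Vihola (2014) handle unbounded sets by adding expanding projections.

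**Tools.** Decomposing Markov noise through the Poisson equation is classical (Métivier and Priouret, 1984; Benveniste et al., 1990). It is usually combined with a Lipschitz or Hölder estimate for the solution as a function of $\theta$; see Carè et al. (2019). Splitting an error into a part whose weighted series converges and a part that tends to zero goes back to Kushner and Clark (1978). Our Lemma 2 uses a crude form of the path method of Diaconis and Stroock (1991).

None of these tools is new, and we prove the versions that we need. Our contribution is the use of the dichotomy in Lemma 1. It makes continuity of the Poisson solution sufficient, even though the iterates are not known in advance to be bounded.

## 3 Convergence analysis

### 3.1 Main result

**Proposition 1 (Almost sure convergence).** *Assume the following, with (B) and (C) holding almost surely.*

- **(A)** *The steps $\gamma_n>0$ are deterministic and nonincreasing, with $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$.*
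- **(B)** *$K_{n+1}\ge a'\exp(\kappa\|\theta_n\|/t)$ for all $n$, for some constants $a'>0$ and $\kappa>D$.*
- **(C)** *$\limsup_n\big(K_n^{-1/2}-K_{n-1}^{-1/2}\big)\le0$.*

*Then $\theta_n\to\theta^\star$ almost surely. The conclusion also holds for the shifted indexing, provided that $K_n\ge2$ for all $n$ and $q(y,y)\ge\frac12$ for all $y$.*

The proof is in Appendix A.4.

**Recovering the original theorem.** Proposition 5 of Vivier-Ardisson et al. (2025) makes four assumptions, which imply ours.

1. $\gamma_n=an^{-b}$, with $a>0$ and $\frac12<b\le1$. This gives (A).
2. $K_{n+1}>\lfloor1+a'\exp(8R\|\theta_n\|/t)\rfloor$. This gives (B) with $\kappa=8R>D$, and also $K_{n+1}\ge2$.
3. $K_n^{-1/2}-K_{n-1}^{-1/2}\le a''n^{-c}$, with $c>1-b/2$. This gives (C).
4. Each neighbor is proposed with probability $1/(2d^*)$, where $d^*$ is the maximum degree. This gives $q(y,y)\ge\frac12$.

Proposition 1 therefore contains their theorem under either indexing.

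### 3.2 Three elementary lemmas

The first lemma separates the two difficulties described in the introduction.

**Lemma 1 (Dichotomy).** *A sequence of positive integers satisfying (C) either tends to infinity or is eventually constant.*

The second contains everything we need about the sampler. Write $f_\theta(y):=y-\widehat y_t(\theta)$. For a function $u$ on $\mathcal Y$, write $\|u\|_\infty:=\max_y\|u(y)\|$.

**Lemma 2 (Poisson equation).** *There are a constant $C$ and functions $u_\theta:\mathcal Y\to\mathbb R^d$, continuous in $\theta$, such that for all $\theta$,*

$$
(I-P_\theta)u_\theta=P_\theta f_\theta\qquad\text{and}\qquad\|u_\theta\|_\infty\le Ce^{D\|\theta\|/t}.
$$

The third is deterministic, and does not assume that the sequence is bounded.

**Lemma 3 (Descent with vanishing errors).** *Assume (A). If $z_{n+1}=z_n-\gamma_{n+1}(\nabla L(z_n)+\varepsilon_n)$ and $\varepsilon_n\to0$, then $z_n\to\theta^\star$.*

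These lemmas are proved in Appendices A.1 to A.3. They combine as follows. The bias of step $n+1$ is an expected increment of the function $v_n:=u_{\theta_n}/K_{n+1}$. It therefore telescopes, up to a martingale difference and the change $v_{n+1}-v_n$. This change tends to zero in both cases of Lemma 1, which is enough for Lemma 3.

**Neighborhood mixtures.** The proof of Lemma 2 uses only reversibility, continuity in $\theta$, and the lower bound (3) below on the edges of a connected graph. For the mixture sampler of Vivier-Ardisson et al. (2025, Algorithm 2), the right side of (1) becomes

$$
\sum_s\min\Big\{\frac{\pi_\theta(y)q_s(y,y')}{|Q(y)|},\ \frac{\pi_\theta(y')q_s(y',y)}{|Q(y')|}\Big\}.
$$

Here $Q(y)$ is the set of move types available at $y$, and $s$ ranges over the types joining $y$ and $y'$. All three properties hold when the proposals $q_s$ do not depend on $\theta$ and their undirected graphs have a connected union. Proposition 1 thus applies to (2) with this sampler too.

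## 4 The Fenchel-Young loss of a single iteration

The other learning guarantee of Vivier-Ardisson et al. (2025) concerns one transition from a target $y\in\mathcal Y$. Recall that a regularizer $\Omega$ generates the Fenchel-Young loss $\ell_\Omega(\theta;y):=\Omega^*(\theta)+\Omega(y)-\langle\theta,y\rangle$ (Blondel et al., 2020). Put

$$
m_y(\theta):=\sum_{y'}P_\theta(y,y')\,y',\qquad\beta:=\mathbb E_{q(y,\cdot)}\|Y-y\|^2/t .
$$

**Proposition 2 (Vivier-Ardisson et al., 2025, Proposition 3).** *There is a $1/\beta$-strongly convex function $\Omega_y$ such that*

$$
m_y(\theta)=\operatorname*{argmax}_{\mu\in\operatorname{conv}(\mathcal N(y)\cup\{y\})}\{\langle\theta,\mu\rangle-\Omega_y(\mu)\}.
$$

*The loss $\ell_{\Omega_y}(\cdot\,;y)$ is $\beta$-smooth, and its gradient is $m_y(\theta)-y$.*

The proof in Appendix A.5 uses the same potential as the original one. We write it as an integral of the acceptance probability, which eliminates the case analysis.

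## 5 Conclusion and limitations

We proved the convergence of learning with local search MCMC layers from a dichotomy for integer sequences, a one-edge bound on a quadratic form, and a deterministic descent lemma. Boundedness of the iterates comes out of the same argument as their convergence.

**Limitations.** The proof gives no rate. It relies on the finiteness of $\mathcal Y$ and the convexity of $L$, so it does not replace general stochastic approximation theory. Like the original theorem, it concerns unconditional learning and requires chain lengths exponential in $\|\theta_n\|$.

## A Proofs

### A.1 Proof of Lemma 1

Suppose that $k:=\liminf K_n$ is finite. Then $K_n=k$ infinitely often. Moreover, for all $n$ beyond some $n_0$,

$$
K_{n-1}\ge k\qquad\text{and}\qquad K_n^{-1/2}-K_{n-1}^{-1/2}<k^{-1/2}-(k+1)^{-1/2}.
$$

For these $n$, the equality $K_n=k$ forces $K_{n-1}=k$. Backward induction from arbitrarily large indices gives $K_n=k$ for all $n\ge n_0$. ∎

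### A.2 Proof of Lemma 2

Any two values of $\langle\theta,\cdot\rangle$ on $\mathcal Y$ differ by at most $D\|\theta\|$. Hence $\pi_\theta(y)\ge|\mathcal Y|^{-1}e^{-(D\|\theta\|+\max\varphi-\min\varphi)/t}$. By (1), there is a constant $c_0>0$, independent of $\theta$, such that

$$
\pi_\theta(y)P_\theta(y,y')\ge c_0\,e^{-D\|\theta\|/t}\quad\text{on every edge }\{y,y'\}.\tag{3}
$$

Call $u:\mathcal Y\to\mathbb R$ *centered* if $\mathbb E_{\pi_\theta}[u]=0$. Such a function satisfies $\max u-\min u\ge\|u\|_\infty$. Along a simple path from a maximizer to a minimizer, it therefore changes by at least $\|u\|_\infty/|\mathcal Y|$ across some edge. Keeping only that edge in the sum below gives

$$
\begin{aligned}
\frac{c_0\,e^{-D\|\theta\|/t}}{|\mathcal Y|^2}\|u\|_\infty^2
&\le\sum_{\text{edges }\{y,y'\}}\pi_\theta(y)P_\theta(y,y')\big(u(y)-u(y')\big)^2\\
&=\mathbb E_{\pi_\theta}\big[u\,(I-P_\theta)u\big]\ \le\ \|u\|_\infty\|(I-P_\theta)u\|_\infty ,
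\end{aligned}\tag{4}
$$

where the equality follows from reversibility.

The operator $I-P_\theta$ maps the finite-dimensional space of centered functions to itself. By (4), it is invertible there, and its inverse has norm at most $|\mathcal Y|^2e^{D\|\theta\|/t}/c_0$. Each coordinate of $P_\theta f_\theta$ is centered and bounded by $D$. Applying the inverse to each coordinate gives $u_\theta$ and the stated bound.

If $\theta_j\to\theta$, the functions $u_{\theta_j}$ are bounded. Each of their limit points is a centered solution at $\theta$, and so equals $u_\theta$. This proves continuity. ∎

### A.3 Proof of Lemma 3

Fix $\rho>0$. For each unit vector $e$, the function $s\mapsto\langle\nabla L(\theta^\star+se),e\rangle$ vanishes at $0$ and is strictly increasing. Let $\delta>0$ be the minimum over $e$ of its value at $s=\rho$. Then

$$
\langle\nabla L(z),z-\theta^\star\rangle\ge\delta\|z-\theta^\star\|\qquad\text{whenever }\|z-\theta^\star\|\ge\rho .
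$$

The vectors $g_n:=\nabla L(z_n)+\varepsilon_n$ are bounded. For all large $n$, we thus have $\|\varepsilon_n\|\le\delta/2$, $\gamma_{n+1}\|g_n\|^2\le\delta\rho/2$ and $\gamma_{n+1}\|g_n\|\le\rho$. For these $n$, if $\|z_n-\theta^\star\|\ge\rho$, then

$$
\begin{aligned}
\|z_{n+1}-\theta^\star\|^2-\|z_n-\theta^\star\|^2
&=-2\gamma_{n+1}\langle g_n,z_n-\theta^\star\rangle+\gamma_{n+1}^2\|g_n\|^2\\
&\le-\gamma_{n+1}\delta\rho/2 .
\end{aligned}
$$

Since $\sum\gamma_n=\infty$, the distance to $\theta^\star$ is below $\rho$ at one of these times. From then on, it decreases whenever it is at least $\rho$, and otherwise grows by at most $\rho$. Hence $\limsup\|z_n-\theta^\star\|\le2\rho$, and $\rho$ was arbitrary. ∎

### A.4 Proof of Proposition 1

Define

$$
e_{n+1}:=\frac1{K_{n+1}}\sum_{k=1}^{K_{n+1}}f_{\theta_n}\big(y^{(n+1,k)}\big),\qquad v_n:=\frac{u_{\theta_n}}{K_{n+1}} .
$$

Then (2) reads $\theta_{n+1}=\theta_n-\gamma_{n+1}(\nabla L(\theta_n)+e_{n+1})$. We have $\|e_{n+1}\|\le D$ and $\|\theta_{n+1}-\theta_n\|\le D\gamma_{n+1}$, and the function $v_n$ is $\mathcal F_n$-measurable.

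**The functions $v_n$ are bounded and vary slowly.** Lemma 2 and (B) give

$$
\|v_n\|_\infty\le C\,(a')^{-D/\kappa}\,K_{n+1}^{-(1-D/\kappa)}.
$$

So $v_n$ is bounded by a deterministic constant, and $v_n\to0$ if $K_n\to\infty$. Otherwise, $K_n$ is eventually constant by Lemma 1. In that case (B) confines $(\theta_n)$ to a compact ball, on which $\theta\mapsto u_\theta$ is uniformly continuous. Since $\theta_{n+1}-\theta_n\to0$, both cases give

$$
\|v_{n+1}-v_n\|_\infty\to0\quad\text{almost surely.}\tag{5}
$$

**The bias telescopes.** Write $P,f,u,K$ for $P_{\theta_n},f_{\theta_n},u_{\theta_n},K_{n+1}$. The equation $Pf=(I-P)u$ gives $\sum_{k=1}^KP^kf=(I-P^K)u$. Evaluating at $X_n$ and dividing by $K$, we obtain

$$
\mathbb E[e_{n+1}\mid\mathcal F_n]=\mathbb E[v_n(X_n)-v_n(X_{n+1})\mid\mathcal F_n].\tag{6}
$$

Thus $\xi_{n+1}:=e_{n+1}-v_n(X_n)+v_n(X_{n+1})$ is a uniformly bounded martingale difference. Set

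$$
s_{n+1}:=\xi_{n+1}+\big[v_n(X_n)-v_{n+1}(X_{n+1})\big].
$$

The martingale $\sum\gamma_n\xi_n$ is bounded in $L^2$ because $\sum\gamma_n^2<\infty$, so it converges almost surely. The bracketed terms have bounded partial sums and $\gamma_n\downarrow0$, so their weighted series converges by Dirichlet's test. Hence $\sum\gamma_ns_n$ converges almost surely. Also, by (5),

$$
e_{n+1}-s_{n+1}=(v_{n+1}-v_n)(X_{n+1})\to0 .
$$

**Reduction to deterministic descent.** Fix a trajectory on which these two conclusions hold, and put $z_n:=\theta_n-\sum_{j>n}\gamma_js_j$. Then $z_n-\theta_n\to0$ and $z_{n+1}=z_n-\gamma_{n+1}(\nabla L(z_n)+\varepsilon_n)$, where

$$
\varepsilon_n:=\nabla L(\theta_n)-\nabla L(z_n)+e_{n+1}-s_{n+1}.
$$

As $\nabla L$ is Lipschitz, $\varepsilon_n\to0$. Lemma 3 gives $z_n\to\theta^\star$, and therefore $\theta_n\to\theta^\star$.

**Shifted indexing.** Only the definition of $v_n$ changes. A step now makes $J:=K-1\ge1$ transitions. Since $P_\theta(y,y)\ge\frac12$, the matrix $2P_\theta-I$ is stochastic, so the self-adjoint operator $P_\theta$ on $L^2(\pi_\theta)$ has its eigenvalues in $[0,1]$. Hence $I-P_\theta\preceq I-P_\theta^J$, and the final bound in (4) holds with $P_\theta^J$ in place of $P_\theta$.

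The proof of Lemma 2 then gives a solution $w_{\theta,J}$ of $(I-P_\theta^J)w=f_\theta$. It is continuous in $\theta$ and bounded by $Ce^{D\|\theta\|/t}$, with $C$ independent of $J$. Since

$$
\sum_{k=0}^{J}P^kf=f+(I-P^J)u=(I-P^J)(u+w_{\theta_n,J}),
$$

identity (6) holds for $v_n:=(u_{\theta_n}+w_{\theta_n,K_{n+1}-1})/K_{n+1}$. The rest of the proof applies with $2C$ in place of $C$. ∎

### A.5 Proof of Proposition 2

Let $\psi(s):=\int_{-\infty}^s\min(1,e^r)\,dr$. This function is nonnegative, and its derivative is nondecreasing and $1$-Lipschitz. Define

$$
F(\theta):=\langle\theta,y\rangle+t\sum_{y'\in\mathcal N(y)}q(y,y')\,\psi\Big(\log\frac{\pi_\theta(y')q(y',y)}{\pi_\theta(y)q(y,y')}\Big).
$$

Each argument of $\psi$ is affine in $\theta$, with gradient $(y'-y)/t$. Hence $F$ is convex, and $\nabla F$ is Lipschitz with constant $\sum_{y'}q(y,y')\|y'-y\|^2/t=\beta$. By (1),

$$
\nabla F(\theta)=y+\sum_{y'\in\mathcal N(y)}P_\theta(y,y')(y'-y)=m_y(\theta).
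$$

We use standard conjugate duality (Rockafellar and Wets, 1998, 11.1, 11.3 and 12.60). If $F:\mathbb R^d\to\mathbb R$ is convex with $\beta$-Lipschitz gradient, then $F^*$ is $1/\beta$-strongly convex, $F^{**}=F$, and $\nabla F(\theta)$ is the unique maximizer of $\langle\theta,\cdot\rangle-F^*$.

Take $\Omega_y:=F^*$. The maximizer $m_y(\theta)$ lies in $\operatorname{conv}(\mathcal N(y)\cup\{y\})$, so restricting to this set does not change it. Since $\psi\ge0$, we have $-F(0)\le\Omega_y(y)\le0$. The loss $\ell_{\Omega_y}(\theta;y)=F(\theta)+\Omega_y(y)-\langle\theta,y\rangle$ is therefore finite and $\beta$-smooth, with gradient $m_y(\theta)-y$. ∎
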